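# Score Matching Recovers Pairwise Graphical Models at the Single-Edge Detection Limit, Without Irrepresentability and Under Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching makes it possible to estimate conditional independence graphs in continuous exponential families whose normalizing constants are unknown. The guarantee of Lin, Drton and Shojaie (2016) and its later refinements need an irrepresentability condition and a sample size quadratic in the maximum degree. We give a polynomial-time score matching method that needs neither. It applies to every pairwise model on $m$ variables whose score features are sub-Gaussian and well conditioned in sparse directions. From $n$ observations, of which a fraction $\epsilon$ may have been replaced by an adversary, it recovers the signed graph once all interactions exceed a constant multiple of $\sqrt{\log m/n}+\epsilon\log(e/\epsilon)$. No further condition links $n$ or $\epsilon$ to the degree. We verify the assumptions for Gaussian, truncated Gaussian and square root graphical models. In these families no method can improve on $\sqrt{\log m/n}+\epsilon$, even for graphs with at most one edge.

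## 1. Introduction

The conditional independence graph of a random vector $X=(X_1,\dots,X_m)$ joins two variables when they remain dependent given all others. In a pairwise exponential family, this graph is the support of a symmetric interaction matrix. Outside the Gaussian case the likelihood is rarely tractable, whereas the score matching loss of Hyvärinen (2005, 2007) is an explicit quadratic function of the interactions.

Lin, Drton and Shojaie (2016) added an $\ell_1$ penalty to this loss. Write $d$ for the maximum degree and $\theta_{\min}$ for the smallest magnitude of an interaction on an edge. Their Theorem 1 gives signed support recovery under three conditions. The population Gram matrix must satisfy irrepresentability. Its sample version must have entrywise error of order $1/d$. Finally, $\theta_{\min}$ must exceed that error multiplied by two $\ell_\infty$ operator norms, both of which can grow with $d$. The resulting sample sizes are at least of order $d^2\log m$ for Gaussian data and $d^2(\log m)^8$ for truncated Gaussian data.

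Yu, Drton and Shojaie (2019) reduced the second bound to $d^2\log m$ by using bounded weight functions, and retained irrepresentability. Schwank, McCormack and Drton (2025) allowed contaminated observations. Their sample size involves irrepresentability, a factor $d^2$, and the sum of the variances of all Gram matrix entries, which grows polynomially in $m$. Yu, Gupta and Kolar (2020) avoid irrepresentability in inference for edge parameters, but need $n$ to dominate the squared sparsity. The bounds of Smedira et al. (2026) for polynomial families are polynomial in the dimension.

More is known when each variable follows a linear regression on the others. For uncontaminated, well-conditioned Gaussian models, the order $(d+\theta_{\min}^{-2})\log m$ is available from regression theory; see Wainwright (2009) and, without irrepresentability, Zhang (2013) and Loh and Wainwright (2017). Misra, Vuffray and Lokhov (2020) dispense with eigenvalue conditions by exhaustive search. Under contamination, Chen, Caramanis and Mannor (2013) recover regression supports for uncorrelated designs. Liu, Li and Caramanis (2019) treat Gaussian graphs through Euclidean error bounds, which carry a factor $\sqrt d$. Efficient sparse estimators whose contamination error is free of this factor use at least order $d^2$ observations (Balakrishnan et al., 2017). For unknown design covariance, Liu and Novikov (2024) obtain error $\sqrt\epsilon$ from about $d^2/\epsilon$ observations.

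In this paper we show that, for general pairwise models with well-conditioned sub-Gaussian features, a polynomial-time method recovers the signed graph whenever

$$
n\gtrsim \frac{\log m}{\theta_{\min}^2}\qquad\text{and}\qquad \epsilon\log(e/\epsilon)\lesssim\theta_{\min}. \tag{1.1}
$$

The first condition is optimal, and the second is optimal up to its logarithm. To our knowledge, (1.1) is new for general pairwise models already when $\epsilon=0$. For $\epsilon>0$ it is new as a polynomial-time guarantee even for Gaussian models.

The method builds on several known ideas.

- Solving the sample equations can leave a bias of order $d/n$, as in misspecified least squares (Chang, Kuchibhotla and Rinaldo, 2023). We avoid this by taking gradient steps on fresh data; compare Agrawalla, Balasubramanian and Ghosal (2025).
- The steps are made robust by reweighting and trimming, in the spirit of Diakonikolas et al. (2019), Prasad et al. (2020) and Pensia, Jog and Loh (2020).
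- A correction then squares the contamination error. It is a debiasing step (Zhang and Zhang, 2014) applied to the whole gradient recursion, as in adjoint error correction (Pierce and Giles, 2000).
- Neighborhoods are found by adding and pruning coordinates, as in Needell and Tropp (2009). Ma et al. (2023) used a signal condition to separate screening from robust fitting in mean estimation.

Our contribution is a construction and a multiscale analysis in which none of these steps costs a factor depending on $d$.

Section 2 sets up the estimating equations and Section 3 describes the method. The results are stated in Section 4 and proved in Section 5. Section 6 discusses limitations, and the Appendix collects concentration bounds.

### Notation

We write $\|v\|$ for the Euclidean norm and $\|A\|$ for the spectral norm. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. For a set $J$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere, and

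$$\|v\|_{(r)}=\max_{|J|\le r}\|v_J\|.$$

A vector is $r$-sparse if it has at most $r$ nonzero entries. The standard basis vectors are $e_1,\dots,e_m$. We assume $m\ge2$ and set $0\log(e/0)=0$.

## 2. Score Matching

### 2.1 Pairwise interaction models

Consider densities on $\mathbb R^m$ or $\mathbb R_+^m$ with

$$
\log q(x)=\sum_{j\le k}\theta_{jk}t_{jk}(x_j,x_k)+b_0(x)-\psi(\Theta),
$$

where $\Theta=(\theta_{jk})$ is symmetric with columns $\theta_j$. Let $\dot t_j(x)\in\mathbb R^m$ collect the $x_j$-derivatives of the statistics involving node $j$, so that $\partial_j\log q=\dot t_j^\top\theta_j+\partial_jb_0$. For a weight function $h=h(x_j)\ge0$, the $j$th term of the generalized score matching loss (Yu, Drton and Shojaie, 2019) is, up to a constant,

$$
\tfrac12(a^\top\theta_j)^2-b^\top\theta_j,\qquad a=h^{1/2}\dot t_j,\quad b=-h\,\partial_j\dot t_j-(h'+h\,\partial_jb_0)\dot t_j .
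$$

Under the usual boundary conditions, integration by parts shows that the true parameter $\Theta^*$ satisfies

$$
\Gamma\theta_j^*=g,\qquad \Gamma=E[aa^\top],\quad g=E[b]. \tag{2.1}
$$

We call $(a,b)$ the *score features* of node $j$ and suppress their dependence on $j$. Our results apply to any computable features that satisfy (2.1).

**Example 1.** For $X\sim N(0,K^{-1})$, take $\Theta^*=K$, $a=X$ and $b=e_j$.

**Example 2.** For a known $\gamma\in\{0,1\}$, consider

$$
q(x)\propto\Big(\prod_k x_k^\gamma\Big)\exp\{-\tfrac12x^\top Kx+\beta^\top x\},\qquad x\in\mathbb R^m_+, \tag{2.2}
$$

with $\Theta^*=K$ and $\beta$ unknown. The case $\gamma=0$ is the truncated Gaussian model. The case $\gamma=1$ is the exponential square root model of Inouye, Ravikumar and Dhillon (2016), after taking square roots of the data.

To remove $\beta$ and center the features, we treat a pair $(X,X')$ of independent rows as one observation. Put

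$$h(x)=\frac{x}{1+x},\qquad h_1(x)=h'(x)+\frac{\gamma h(x)}{x},\qquad H=h(X_j)h(X_j'),$$

and define

$$
a=H^{1/2}(X-X'),\qquad b=\{h_1(X_j)h(X'_j)-h(X_j)h_1(X_j')\}(X-X')+2He_j. \tag{2.3}
$$

Equation (2.1) is verified in Section 5.3.

### 2.2 Contamination

A sample is *$\epsilon$-contaminated* if it arises from $n$ i.i.d. observations by replacing at most $\epsilon n$ of them. The replacements are arbitrary and may depend on the entire clean sample. We write $(a_i,b_i)$ for the clean features and $(\tilde a_i,\tilde b_i)$ for the observed ones.

## 3. Multiscale Score Matching

### 3.1 Inputs

The method takes $\epsilon$, a level $\lambda\in(0,1]$, a degree bound $d\in\{1,\dots,m\}$, and the constants $\mu\le L\le\sigma^2$ of Assumption 1 below.

Dividing $a$ by $\sigma$ and $b$ by $\sigma^2$ preserves (2.1) and turns $(\mu,L,\sigma)$ into $(\mu/\sigma^2,L/\sigma^2,1)$. We therefore take $\sigma=1$ in this section and in Sections 5.1 and 5.2. We also replace $d$ by $\min\{d,\lfloor(\mu\lambda)^{-2}\rfloor\}$. Set

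$$
R=\Big\lceil\frac{2L}{\mu}\log\frac{1600L}{\mu}\Big\rceil,\qquad \nu=\max\{1,\lfloor\epsilon n\rfloor\},\qquad \tau=\frac2\mu\sqrt{\log(en/\nu)}. \tag{3.1}
$$

The *scales* are $s=s_0,s_0/2,\dots,1$, where $s_0$ is the least power of two with $s_0\ge(\mu\lambda)^{-2}$. At scale $s$, put

$$
r=\min\{s,d\},\qquad y=\sqrt s\,\lambda,\qquad M=\Big\lceil\frac2\mu\log\frac{1280}{\mu^2y}\Big\rceil .
$$

Note that $\lambda\le y\le\sqrt2/\mu$. Split off consecutive batches $I_1,\dots,I_M$ of sizes

$$n_t=\Big\lfloor \frac{n}{3\min\{t^2,M\}}\Big\rfloor .$$

These sizes sum to at most $n$, and $I_1$ is the same at all scales. We write $\operatorname{av}_t$ for an average over $I_t$. For numbers indexed by a batch, the operation $\operatorname{trim}$ sets the $\nu$ of largest magnitude to zero. Ties are broken arbitrarily throughout.

### 3.2 Scoring a candidate neighborhood

Fix a node $j$ and a set $T\ni j$, and let $P$ be the coordinate projection onto $T$. Let $\theta(T)$ be supported on $T$ and solve $P(\Gamma\theta(T)-g)=0$. Our target is

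$$z(T)=\theta(T)-\{\Gamma\theta(T)-g\}.$$

On $T$ this vector holds the restricted population fit. Off $T$ it holds the negative gradient of the loss. We compute an estimate $\hat z(T,s)$ as follows.

**Step 1: weights.** In each batch, find $\omega_i\in[0,1]$ such that

$$
\sum_{i\in I_t}(1-\omega_i)\le\nu,\qquad \big\|\operatorname{av}_t\,\omega_iP(\tilde a_i\tilde a_i^\top+\tilde b_i\tilde b_i^\top)P\big\|\le3. \tag{3.2}
$$

To do so, minimize the norm under the linear constraints to within additive error one. If the result violates (3.2), return $\hat z=0$. Otherwise define

$$
\hat A_t[v]=\operatorname{av}_t\,\omega_i\,P\tilde a_i\operatorname{trim}(\tilde a_i^\top v),\qquad \hat g_t=\operatorname{av}_t\,\omega_iP\tilde b_i .
$$

**Step 2: gradient steps.** Starting from $\hat\vartheta_M=0$, let

$$\hat\vartheta_{t-1}=\hat\vartheta_t-\hat A_t[\hat\vartheta_t]+\hat g_t,\qquad t=M,\dots,2.$$

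**Step 3a: coarse scales, $s\lambda>1$.** Let $\chi$ clip a number to $[-\tau,\tau]$. For each $k$, return

$$
\hat z_k=\hat\vartheta_{1,k}-\operatorname{av}_1\operatorname{trim}\{\tilde a_{ik}\chi(\tilde a_i^\top\hat\vartheta_1)-\tilde b_{ik}\}. \tag{3.3}
$$

**Step 3b: fine scales, $s\lambda\le1$.** For each $k$, pass through the batches in the opposite order, with $\hat u_1=e_k$ and $\hat u_{t+1}=P\hat u_t-\hat A_t[\hat u_t]$. With the convention $\hat\vartheta_0=0$, return

$$
\hat z_k=\sum_{t=1}^M\Big[\hat u_t^\top(\hat\vartheta_t-\hat\vartheta_{t-1})-\operatorname{av}_t\operatorname{trim}\{(\tilde a_i^\top\hat u_t)(\tilde a_i^\top\hat\vartheta_t)-\tilde b_i^\top\hat u_t\}\Big]. \tag{3.4}
$$

### 3.3 Selecting the graph

**Algorithm 1** (for node $j$). Start from $T=\{j\}$. For $s=s_0,s_0/2,\dots,1$:

1. Repeat $R$ times: compute $\hat z(T,s)$ and add to $T$ the $r$ indices outside $T$ with largest $|\hat z_k|$. If fewer remain, add all of them.
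2. Compute $w=\hat z(T,s)_T$ for the enlarged set $T$.
3. Among the indices $k\ne j$ with $|w_k|>\lambda/2$, keep the $d$ with largest $|w_k|$, or all if there are fewer. Reset $T$ to these indices together with $j$.

Return the neighborhood $T\setminus\{j\}$ and the vector $\hat\theta_j=w_T$.

Let $\hat\Theta$ be the average of the matrix $(\hat\theta_1,\dots,\hat\theta_m)$ and its transpose. The estimated graph is its off-diagonal support.

For $\lambda\ge n^{-1/2}$ there are $O(\log n)$ scales and $O(\log n)$ batches per scale. Apart from sorting and matrix arithmetic, the only task is the semidefinite program in Step 1. The running time is thus polynomial in $n$ and $m$, with an exponent that does not depend on $d$.

## 4. Theory

### 4.1 Assumption

Let $R$ be as in (3.1), and put $D=(R+5)d$.

**Assumption 1.** The graph has maximum degree at most $d$. There are constants $0<\mu\le L\le\sigma^2$ such that, for every node:

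1. $v^\top\Gamma v\le L$ for all $d$-sparse unit vectors $v$;
2. for all $D$-sparse unit vectors $v$,
$$v^\top\Gamma v\ge\mu,\qquad E\,e^{(a^\top v)^2/\sigma^2}\le2,\qquad E\,e^{(b^\top v)^2/\sigma^4}\le2 .$$

No $\ell_\infty$ operator norm appears, and $\Gamma$ need not have a sparse inverse.

### 4.2 Main results

**Theorem 1.** *Suppose (2.1) and Assumption 1 hold, and let $\delta\in(0,1/2]$ and $\epsilon\in[0,1)$. There is a constant $C_*$, depending only on $\sigma^2/\mu$, with the following property. If*

$$
C_*\bigg(\sqrt{\frac{\log(m/\delta)}{n}}+\epsilon\log\frac e\epsilon\bigg)\le\lambda\le1, \tag{4.1}
$$

*then with probability at least $1-\delta$ the following statements hold for every $\epsilon$-contaminated version of the sample.*

*(a) At every node $j$ whose edges all satisfy $|\theta^*_{jk}|\ge\lambda$, Algorithm 1 returns the true neighborhood, and $\|\hat\theta_j-\theta^*_j\|_\infty\le\lambda/20$.*

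*(b) If $\theta_{\min}\ge\lambda$, then the estimated graph is the true graph, every edge has the correct sign, and $\|\hat\Theta-\Theta^*\|_\infty\le\lambda/20$.*

One may take $\lambda$ equal to the left side of (4.1), so $\theta_{\min}$ need not be known. We will see that $\|\theta_j^*\|\le\sigma^2/\mu$. Hence $\theta_{\min}^{-2}$ is at least a constant multiple of the true maximum degree, which explains why (1.1) needs no separate term $d\log m$.

**Corollary 1.** *In Example 1, suppose the eigenvalues of $K$ lie in $[1/\Lambda,\Lambda]$. Then Theorem 1 holds with $C_*$ depending only on $\Lambda$.*

**Corollary 2.** *In Example 2, suppose the eigenvalues of $K$ lie in $[1/\Lambda,\Lambda]$ and every $X_k$ has median at least $1/\Lambda$. Then Theorem 1 holds for the features (2.3), with $C_*$ depending only on $\Lambda$.*

The median condition prevents a coordinate from collapsing onto the boundary, as happens when $\beta_k\to-\infty$.

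For a comparison with earlier bounds, take a Gaussian star with $d$ leaves, unit diagonal and edge weights $1/(2\sqrt d)$. Here $\Lambda=2$. Corollary 1 needs $n\asymp d\log m$ and tolerates $\epsilon\asymp1/(\sqrt d\log d)$. The bound of Lin, Drton and Shojaie (2016) asks for at least order $d^2\log m$ clean observations. Those authors also discuss a four-node example in which their estimator is inconsistent once a correlation parameter exceeds $\sqrt2-1$. Corollary 1 covers every positive definite member of that example.

*Remark.* For bounded degree, coordinatewise tail bounds are enough. Suppose the two exponential moment bounds hold with $\sigma_0$ for $v=e_1,\dots,e_m$. The triangle inequality for the sub-Gaussian norm then allows $L=d\sigma_0^2$ and $\sigma^2=D\sigma_0^2$. In the Gaussian case, $C_*$ then depends only on $d$, the largest variance and the largest absolute row sum of $K$. All three already enter Corollary 1 of Lin, Drton and Shojaie (2016).

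The next result shows that (4.1) is sharp up to the factor $\log(e/\epsilon)$. Its proof adapts standard arguments; see Wang, Wainwright and Ramchandran (2010) and Chen, Gao and Ren (2018).

**Theorem 2.** *There are absolute constants $c_0,\Lambda_0>0$ such that the following holds in each family of Corollaries 1 and 2 with $\Lambda\ge\Lambda_0$. Let $m\ge4$ and*

$$0<\lambda\le\min\big\{1/2,\ c_0\big(\sqrt{\log m/n}+\epsilon\big)\big\}.$$

*For every graph estimator there are a model with at most one edge, of weight $\lambda$, and an $\epsilon$-contamination under which the estimator errs with probability at least $1/3$.*

## 5. Proofs

### 5.1 Proof of Theorem 1

Part (b) follows from part (a). Fix a node $j$ as in (a), write $\theta^*=\theta_j^*$, and let $S$ consist of $j$ and its neighbors.

By Jensen's inequality, $E(a^\top v)^2$ and $E(b^\top v)^2$ are at most $\log 2<1$ for $D$-sparse unit vectors $v$. Thus $\|g_T\|\le1$ and $\|\theta(T)\|\le1/\mu$ whenever $|T|\le D$. In particular, $\theta^*=\theta(S)$ has norm at most $1/\mu$. Node $j$ therefore has at most $(\mu\lambda)^{-2}$ neighbors, which justifies the reduction of $d$ in Section 3.1. From now on $d$ and $D$ denote the reduced values.

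Call $T$ *admissible at scale $s$* if $j\in T$ and $|T\triangle S|\le(R+2)r$. For such $T$ and any $|J|\le r$, we have $|T\cup S\cup J|\le D$. Put $c=\mu/160$.

**Proposition 1.** *Under (4.1), with probability at least $1-\delta$,*

$$\|\hat z(T,s)-z(T)\|_{(r)}\le cy$$

*simultaneously for all nodes as in (a), all scales, all admissible $T$ and all contaminations.*

We work on this event and show that scale $s$ begins with a set $T\ni j$ satisfying

$$
|T\setminus S|\le\min\{s,d\},\qquad \|\theta^*_{T^c}\|^2\le s\lambda^2. \tag{5.1}
$$

This holds at $s_0$. It implies $|S\setminus T|\le r$, so all sets scored at scale $s$ are admissible.

**Adding coordinates.** Let $\Delta=\theta(T)-\theta^*$, $\phi=\Gamma\Delta$ and $f(T)=\Delta^\top\Gamma\Delta$. Then $f(T)$ is the minimum of $(\theta-\theta^*)^\top\Gamma(\theta-\theta^*)$ over vectors supported on $T$. Moreover $\phi_T=0$ and $z(T)_{T^c}=-\phi$. Hence

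$$f(T)=\Delta^\top\phi_{S\setminus T}\le\sqrt{f(T)/\mu}\;\|\phi_{S\setminus T}\| .$$

The added set $J$ satisfies $\|\hat z_J\|\ge\|\hat z_{S\setminus T}\|$. Therefore $\|\phi_J\|\ge\sqrt{\mu f(T)}-2cy$, which gives $\|\phi_J\|^2\ge\mu f(T)/2-4c^2y^2$. Using the trial vector $\theta(T)-\phi_J/L$, we obtain

$$
f(T\cup J)\le f(T)-\frac{\|\phi_J\|^2}{L}\le\Big(1-\frac\mu{2L}\Big)f(T)+\frac{4c^2y^2}{L}.
$$

At the start of the scale, $f(T)\le L\|\theta^*_{T^c}\|^2\le Ly^2$. After $R$ rounds,

$$
\|\theta(T)-\theta^*\|^2\le\frac{f(T)}{\mu}\le\Big(\frac1{1600}+\frac{8c^2}{\mu^2}\Big)y^2 .
$$

Since $z(T)_T=\theta(T)$, the vector $w$ in Algorithm 1 obeys

$$
\|w-\theta^*\|_{(r)}\le\Big(c+\frac1{40}+\frac{3c}\mu\Big)y\le\frac y{20}. \tag{5.2}
$$

**Pruning.** Consider a set of at most $d$ indices on which $|w_k-\theta_k^*|\ge\lambda/2$. It has at most $r$ elements. Otherwise $r=s$, and $s$ of its elements would violate (5.2).

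Let $T'$ be the pruned set. The observation just made applies to $F=T'\setminus S$. Hence $\|w_F\|\le y/20$, and so $|F|\le\min\{s/100,d\}$.

Split $S\setminus T'$ into $S_1$, where $|w_k|\le\lambda/2$, and the remainder $S_2$. On $S_1$ we have $|w_k-\theta^*_k|\ge|\theta_k^*|/2\ge\lambda/2$. Thus $|S_1|\le r$ and $\|\theta^*_{S_1}\|\le y/10$.

If $S_2$ is nonempty, exactly $d$ indices other than $j$ were kept, so $|S_2|\le|F|\le r$. Every $|w_k|$ on $S_2$ is then at most every $|w_k|$ on $F$. It follows that $\|\theta^*_{S_2}\|\le\|w_F\|+y/20\le y/10$.

Altogether $\|\theta^*_{S\setminus T'}\|^2\le s\lambda^2/50$, which establishes (5.1) at scale $s/2$. At $s=1$ the same bounds force $T'=S$, and (5.2) gives the claimed error bound. ∎

### 5.2 Proof of Proposition 1

Write $\zeta=1/C_*\le1$. Constants $C$, $C_0$ and those hidden in $\lesssim$ depend only on $\mu$. We choose $\zeta$ last. Put

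$$
\bar\nu=\nu\log(en/\nu),\quad x=C_0\,s\log(m/\delta),\quad \eta=\frac{\bar\nu+x}{n},\quad \eta_0=\frac{\bar\nu+\log(m/\delta)}n .
$$

Since $\bar\nu/n\le\epsilon\log(e/\epsilon)+2/\sqrt n$, condition (4.1) gives

$$
\eta_0\lesssim\zeta\lambda,\qquad x/n\lesssim\zeta^2y^2,\qquad \eta\lesssim\zeta(\lambda+y^2). \tag{5.3}
$$

We also have

$$
M(\bar\nu+x+M+D)/n\lesssim\zeta. \tag{5.4}
$$

Indeed, $M\lesssim\log\{4/(\mu y)\}$ and $\lambda\le y\le\sqrt2/\mu$, which handles the first three terms. For the last, let $p=\mu\lambda\sqrt d\le1$. Then

$$
\frac{MD}n\lesssim\frac{\zeta^2p^2\{\log(4/p)+\log d\}}{\log(m/\delta)}\lesssim\zeta^2 .
$$

For small $\zeta$, it follows that $n_t\ge n/(6\min\{t^2,M\})$ and $n_t\ge\nu+x+t$.

#### The clean recursions

Fix $j$, $s$, an admissible $T$ and a set $J$ with $|J|\le r$. Let $U=T\cup J$, and define

$$A_t=\operatorname{av}_t a_ia_i^\top,\qquad g_t=\operatorname{av}_tb_i,\qquad G_t(\theta)=\theta-A_t\theta+g_t.$$

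The clean counterpart of Step 2 is

$$
\vartheta_M=0,\qquad \vartheta_{t-1}=PG_t(\vartheta_t)\quad(t\ge2),\qquad \vartheta_0=G_1(\vartheta_1).
$$

For $k\in J$, the counterpart of Step 3b is $u_1=e_k$, $u_{t+1}=P(I-A_t)u_t$.

The vector $\vartheta_t$ depends only on batches with index above $t$, and $u_t$ only on batches with index below $t$. Both are therefore independent of batch $t$.

The influence of $\nu$ clean observations is measured by the seminorm

$$
N_t(v)=\max_{B\subseteq I_t,\,|B|\le\nu}\Big(\frac1{n_t}\sum_{i\in B}\{(a_i^\top v)^2+(b_i^\top v)^2\}\Big)^{1/2}.
$$

#### An event that depends only on the clean sample

Apply Lemma A.1(i) and (iii), with $u=x+t+3D$, on a $1/4$-net of the unit sphere of $\mathbb R^U$. By (5.4), for small $\zeta$ we obtain, for all $t$ and all $v$ supported on $U$,

$$
\|(A_t-\Gamma)_{UU}\|\le\frac\mu4,\qquad \operatorname{av}_t\{(a_i^\top v)^2+(b_i^\top v)^2\}\le2\|v\|^2,\qquad N_t(v)\le\frac\mu{20}\|v\|. \tag{5.5}
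$$

Consequently $\|(I-A_t)_{UU}\|\le1-3\mu/4$ and $\|Pg_t\|\le\sqrt2$. With $\rho=1-\mu/2$, this gives $\|u_t\|\le\rho^{t-1}$ and $\|\vartheta_t\|\le2/\mu$ for $t\ge1$.

Next, condition on the batches other than $t$ and apply Lemma A.1(i) and (ii), with $u=x+t$, in the directions of $\vartheta_t$ and $u_t$. Together with the norm bounds just obtained, this yields

$$
N_t(\vartheta_t)\lesssim t^2\sqrt\eta,\qquad N_t(u_t)\lesssim t^2\rho^t\sqrt\eta,\qquad \operatorname{av}_1(|a_i^\top\vartheta_1|-\tau)_+^2\lesssim\eta . \tag{5.6}
$$

We now compare $\vartheta_0$ with $z(T)$. With $\xi_t=(A_t-\Gamma)\vartheta_t-(g_t-g)$, we have

$$G_t(\vartheta_t)-z(T)=(I-\Gamma)\{\vartheta_t-\theta(T)\}-\xi_t.$$

For a unit vector $v$ supported on $J$, define the deterministic vectors $v_1=v$ and $v_{t+1}=P(I-\Gamma)v_t$. They satisfy $\|v_t\|\le\rho^{t-1}$. Since $Pz(T)=\theta(T)$, iterating the last display gives

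$$
v^\top\{\vartheta_0-z(T)\}=-v_{M+1}^\top\theta(T)-\sum_{t=1}^Mv_t^\top\xi_t .
$$

Given $\vartheta_t$, the term $v_t^\top\xi_t$ is a centered average over batch $t$. Lemma A.1(iii) with $u=x+t$ bounds its magnitude by $Ct^2\rho^t\sqrt{x/n}$. Sum over $t$ and let $v$ range over a $1/4$-net. By (5.3) and the choice of $M$, for small $\zeta$,

$$
\|(\vartheta_0-z(T))_J\|\le2\rho^M/\mu+C\zeta y\le cy/4+C\zeta y\le cy/2. \tag{5.7}
$$

For fixed $(j,s,T,J)$, the probability that any of (5.5)–(5.7) fails is at most $C9^se^{-x}$, because $\sum_te^{-t}<1$. At scale $s$ there are at most $m(m+1)^{(R+3)s}$ triples $(j,T,J)$. For large $C_0$, the total failure probability at scale $s$ is thus at most $\delta4^{-s}$. These probabilities sum to at most $\delta/3$.

Finally, Lemma A.1(i) with $u=\log(8m^2/\delta)$ shows that, with probability at least $1-\delta/2$,

$$
N_1(e_k)\lesssim\sqrt{\eta_0}\qquad\text{for all nodes and all }k. \tag{5.8}
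$$

The rest of the proof is deterministic on the intersection of these events. It therefore applies to every contamination.

#### The effect of trimming

Let $O$ be the set of replaced indices in batch $t$, so $|O|\le\nu$. By (5.5), the indicator of $I_t\setminus O$ makes the norm in (3.2) at most $2$. Hence Step 1 succeeds.

Suppose numbers $\tilde Y_i$ and $Y_i$ agree outside $O$. Let $Q$ be the set of $\nu$ indices trimmed from $\tilde Y$. Since $|O\setminus Q|\le|Q\setminus O|$, each $i\in O\setminus Q$ can be matched to a distinct $i'\in Q\setminus O$. For this match, $|\tilde Y_i|\le|Y_{i'}|$. The trimmed sum minus the clean sum equals $\sum_{O\setminus Q}\tilde Y_i-\sum_{O\cup Q}Y_i$. Therefore

$$
|\operatorname{av}_t\operatorname{trim}(\tilde Y_i)-\operatorname{av}_tY_i|\le\frac3{n_t}\max_{|B|\le\nu}\sum_{i\in B}|Y_i| . \tag{5.9}
$$

Now take $Y_i=a_i^\top v$ and $\tilde Y_i=\tilde a_i^\top v$ for any $v\in\mathbb R^m$. Let $\pi_i=1$ on $O\cup Q$ and $\pi_i=1-\omega_i$ elsewhere. Then

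$$
n_t(\hat A_t[v]-PA_tv)=\sum_{i\in O\setminus Q}\omega_i\tilde Y_iP\tilde a_i-\sum_{i\in I_t}\pi_iY_iPa_i .
$$

The matching gives $\sum_{O\setminus Q}\tilde Y_i^2\le n_tN_t(v)^2$. Since $0\le\pi_i\le1$ and $\sum\pi_i\le3\nu$, we also have $\sum\pi_iY_i^2\le3n_tN_t(v)^2$.

Take the inner product with a unit vector and apply Cauchy–Schwarz, using (3.2) for the first sum and (5.5) for the second. As $\sqrt3+\sqrt6<5$, we obtain the first bound in

$$
\|\hat A_t[v]-PA_tv\|\le5N_t(v),\qquad \|\hat g_t-Pg_t\|\le5\sqrt{\nu/n_t}. \tag{5.10}
$$

The second follows in the same way, with $b_i$ in place of $a_i$, with $Y_i=\tilde Y_i=1$, and with $Q=\emptyset$.

#### Tracking the clean recursions

For $t\ge2$, let $p_t=PG_t(\hat\vartheta_t)-\hat\vartheta_{t-1}$. By (5.10), (5.5) and (5.6),

$$
\|p_t\|\le5N_t(\hat\vartheta_t-\vartheta_t)+5N_t(\vartheta_t)+5\sqrt{\nu/n_t}\le\frac\mu4\|\hat\vartheta_t-\vartheta_t\|+Ct^2\sqrt\eta .
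$$

Since $\hat\vartheta_{t-1}-\vartheta_{t-1}=P(I-A_t)(\hat\vartheta_t-\vartheta_t)-p_t$, we get

$$\|\hat\vartheta_{t-1}-\vartheta_{t-1}\|\le\rho\|\hat\vartheta_t-\vartheta_t\|+Ct^2\sqrt\eta.$$

The difference vanishes at $t=M$, and $\sum_{l>t}\rho^{l-t-1}l^2\lesssim t^2$. Hence

$$
\|\hat\vartheta_t-\vartheta_t\|+N_t(\hat\vartheta_t)\lesssim t^2\sqrt\eta\quad(t\ge1),\qquad \|p_t\|\lesssim t^2\sqrt\eta\quad(t\ge2). \tag{5.11}
$$

In the same way, $\hat u_1=u_1$ and $\|\hat u_{t+1}-u_{t+1}\|\le\rho\|\hat u_t-u_t\|+5N_t(u_t)$. By (5.6) and (5.5),

$$
\|\hat u_t-u_t\|+N_t(\hat u_t)\lesssim t^3\rho^t\sqrt\eta. \tag{5.12}
$$

In view of (5.7), it remains to show that $\|(\hat z-\vartheta_0)_J\|\le cy/2$.

#### Coarse scales

Here $\lambda<y^2$, so $\eta\lesssim\zeta y^2$. We pass from (3.3) to $\vartheta_0$ in three steps.

First, replace the trimmed average by the average of the same expression in the clean features. By (5.9) and (5.8), each coordinate changes by at most

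$$3(\tau+1)\sqrt{\nu/n_1}\,N_1(e_k)\lesssim\eta_0\lesssim\zeta\lambda.$$

Second, remove the clipping. By Cauchy–Schwarz and (5.5), the Euclidean change on $J$ is at most

$$
\sqrt2\,\{\operatorname{av}_1(|a_i^\top\hat\vartheta_1|-\tau)_+^2\}^{1/2}\lesssim\sqrt\eta+\|\hat\vartheta_1-\vartheta_1\|\lesssim\sqrt\eta .
$$

Here we used (5.6), (5.11) and the fact that $(|\cdot|-\tau)_+$ is 1-Lipschitz.

Third, the resulting vector is $G_1(\hat\vartheta_1)$. On $J$ it is within $\|\hat\vartheta_1-\vartheta_1\|\lesssim\sqrt\eta$ of $\vartheta_0$.

In total, $\|(\hat z-\vartheta_0)_J\|\lesssim\zeta\sqrt r\,\lambda+\sqrt\eta\lesssim\sqrt\zeta\,y$.

#### Fine scales

Here $y^2\le\lambda$, so $\eta\lesssim\zeta\lambda$. Fix $k\in J$. Replacing the trimmed averages in (3.4) by clean averages produces

$$\sum_{t=1}^M\hat u_t^\top\{G_t(\hat\vartheta_t)-\hat\vartheta_{t-1}\}.$$

By (5.9), Cauchy–Schwarz, (5.11) and (5.12), the change is at most

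$$
3\sum_tN_t(\hat u_t)\{N_t(\hat\vartheta_t)+\sqrt{\nu/n_t}\}\lesssim\eta\sum_tt^5\rho^t\lesssim\eta .
$$

Next replace $\hat u_t$ by $u_t$. Their difference is zero for $t=1$ and supported on $T$ for $t\ge2$. The change is therefore at most $\sum_{t\ge2}\|\hat u_t-u_t\|\,\|p_t\|\lesssim\eta$.

The remaining sum telescopes. We have $u_t^\top G_t(\vartheta_t)=u_t^\top\vartheta_{t-1}$ for all $t\ge1$, and $\vartheta_t-\hat\vartheta_t$ is supported on $T$. Thus

$$
u_t^\top\{G_t(\hat\vartheta_t)-\hat\vartheta_{t-1}\}=u_t^\top(\vartheta_{t-1}-\hat\vartheta_{t-1})-u_{t+1}^\top(\vartheta_t-\hat\vartheta_t).
$$

Since $\hat\vartheta_0=0$ and $\vartheta_M=\hat\vartheta_M$, the sum over $t$ is exactly $e_k^\top\vartheta_0$. Hence $|\hat z_k-\vartheta_{0,k}|\lesssim\eta\lesssim\zeta\lambda$, and $\|(\hat z-\vartheta_0)_J\|\lesssim\zeta y$.

At both kinds of scale, a sufficiently small $\zeta$ completes the proof. ∎

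### 5.3 Proofs of Corollaries 1 and 2

In Example 1, Assumption 1 holds for every $d$ bounding the degree, with $\mu=1/\Lambda$, $L=\Lambda$ and $\sigma^2=3\Lambda$. This proves Corollary 1.

For Corollary 2, form $\lfloor n/2\rfloor$ disjoint pairs of rows. At most a fraction $3\epsilon$ of the pairs is contaminated, so pairing affects only the constant in (4.1). We verify (2.1) and then Assumption 1 in all directions.

**Estimating equation.** Put $\ell_k=(KX)_k-\beta_k$. Let $F$ be smooth, with $F$ and its gradient of at most polynomial growth. Because $h(0)=0$, integration by parts in $x_k$ gives

$$
E[h(X_k)\ell_kF]=E[h_1(X_k)F+h(X_k)\partial_kF]. \tag{5.13}
$$

With $\ell'_j$ defined from $X'$, we have $aa^\top Ke_j=H(X-X')(\ell_j-\ell_j')$. Apply (5.13) in $X$ to the term with $\ell_j$, and in $X'$ to the term with $\ell_j'$. The result is $\Gamma Ke_j=E[b]$, with $b$ as in (2.3).

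**Tails.** The Brascamp–Lieb (1976) inequality implies the following. If a density on a convex set has negative log-Hessian at least $I/\Lambda$, then $\operatorname{Var}(v^\top X)\le\Lambda$ for every unit vector $v$. This applies to (2.2) for every $\beta$, and hence to all exponential tilts of $q$.

The cumulant generating function of $v^\top X$ therefore has second derivative at most $\Lambda$. So $Y=v^\top(X-X')$ satisfies $Ee^{uY}\le e^{\Lambda u^2}$ for all $u$. As $0\le h\le1$ and $0\le h_1\le2$, we have $|a^\top v|\le|Y|$ and $|b^\top v|\le2|Y|+2$. We may thus take $\sigma$ depending only on $\Lambda$, and $L=\sigma^2$.

**Smallest eigenvalue.** The median condition gives $Eh(X_k)\ge h_0:=1/(4\Lambda)$. For a unit vector $v$, define

$$V=\sum_kv_k\{h(X_k)\ell_k-h_1(X_k)\}.$$

By (5.13), $E[VF]=\sum_kv_kE[h(X_k)\partial_kF]$. The choices $F=1$ and $F=v^\top X$ give $EV=0$ and $\operatorname{Cov}(V,v^\top X)\ge h_0$. The choice $F=V$, followed by (5.13) with $F=h'(X_k)$, gives

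$$
EV^2=E\sum_{k,l}v_kh(X_k)K_{kl}v_lh(X_l)+\sum_kv_k^2\,E[(h_1h'+hh''-hh_1')(X_k)]\le\Lambda+5 .
$$

The last step uses $h_1h'\le2$, $h''\le0$ and $-hh_1'\le3$. By Cauchy–Schwarz,

$$\operatorname{Var}(Y)\ge v_0^2:=\frac{2h_0^2}{\Lambda+5}.$$

The variable $Y$ is log-concave. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Thus $\Pr(|Y|\le u)\le2u/v_0$. Since $H\le1$ and $EH\ge h_0^2$,

$$v^\top\Gamma v=E[HY^2]\ge u^2(h_0^2-2u/v_0).$$

Taking $u=v_0h_0^2/4$ shows that $\mu=v_0^2h_0^6/32$ is valid. ∎

### 5.4 Proof of Theorem 2

Let $P_0$ be the model with $K=I$, and let $P_{jk}^u$ have $K=I+u(e_je_k^\top+e_ke_j^\top)$ for $0\le u\le1/2$. In Example 2, take $\beta=0$.

Only the law of $(X_j,X_k)$ depends on $u$, and it does not depend on $m$. By compactness, all these models satisfy the hypotheses of the relevant corollary with an absolute constant $\Lambda_0$. Likewise $\operatorname{Var}_u(X_jX_k)\le C_1$ for an absolute constant $C_1$. Since the $P^u_{jk}$ form an exponential family in $u$,

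$$
\mathrm{KL}(P_{jk}^\lambda\,\|\,P_0)=\int_0^\lambda u\operatorname{Var}_u(X_jX_k)\,du\le C_1\lambda^2/2 .
$$

Suppose first that $\lambda\le2c_0\sqrt{\log m/n}$. Apply Fano's inequality to the $\binom m2$ single-edge models with clean data. The error probability is at least

$$1-\frac{2C_1c_0^2\log m+\log2}{\log\binom m2},$$

which exceeds $1/3$ for small $c_0$.

Otherwise $\lambda\le2c_0\epsilon$. For small $c_0$, Pinsker's inequality bounds the total variation distance between $P^\lambda_{12}$ and $P_0$ by $\epsilon/4$. Couple samples from the two laws optimally, row by row. By Markov's inequality, they differ in more than $\epsilon n$ rows with probability at most $1/4$.

When the data come from $P_{12}^\lambda$, let the adversary substitute the coupled sample whenever its budget allows. The observed law is then within total variation $1/4$ of $P_0^{\otimes n}$. One of the two error probabilities is therefore at least $3/8$. ∎

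## 6. Discussion

For the families in Corollaries 1 and 2, recovering the whole graph in polynomial time takes the same order of observations as locating a single edge. This remains true under a nearly maximal amount of contamination. The proof uses only the linear equation (2.1), so it applies to other sparse parameters identified by a quadratic loss.

Several limitations remain.

- The upper and lower bounds differ by $\log(e/\epsilon)$ in the contamination term.
- Sub-Gaussian features exclude the normal conditionals family with statistics $x_j^2x_k^2$.
- For growing degree, Assumption 1 is not implied by irrepresentability, because it bounds sparse eigenvalues from above.
- Under irrepresentability, Lin, Drton and Shojaie (2016) also rule out false edges at nodes that have arbitrarily weak true edges. Theorem 1 makes no claim about such nodes.
- The method needs bounds on $\epsilon$, $\mu$, $L$ and $\sigma$. We have not optimized its constants or studied it numerically.

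## Appendix: Concentration results

**Lemma A.1.** *Let $(Y_i,Y_i')$, $i\le n'$, be i.i.d. pairs with $Ee^{Y_i^2}\le2$ and $Ee^{Y_i'^2}\le2$. Let $1\le\nu\le n'\le n$ and $u>0$. Each of the following holds with probability at least $1-2e^{-u}$:*

*(i) $\max_{|B|\le\nu}\sum_{i\in B}Y_i^2\le2\nu\log(en/\nu)+u$;*

*(ii) $\sum_i\big(|Y_i|-\sqrt{\log(en/\nu)}\big)_+^2\le\nu+u$;*

*(iii) $\big|\frac1{n'}\sum_iY_iY_i'-EY_1Y_1'\big|\le C\big(\sqrt{u/n'}+u/n'\big)$, with $C$ absolute.*

*Proof.* For (i), there are at most $(en/\nu)^\nu$ sets of size $\nu$. Each satisfies $E\exp(\sum_BY_i^2)\le2^\nu$. Apply Markov's inequality and a union bound.

For (ii), let $t_0^2=\log(en/\nu)$. When $|Y|>t_0$ we have $(|Y|-t_0)^2\le Y^2-t_0^2$. Therefore

$$E\exp\{(|Y|-t_0)_+^2\}\le1+2e^{-t_0^2}\le e^{\nu/n},$$

and Markov's inequality gives the claim.

Part (iii) is Bernstein's inequality for products of sub-Gaussian variables (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). ∎

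Taking $Y_i'=1/2$ in (iii) covers linear terms. We also used two standard facts on nets (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points. The supremum over the sphere of a seminorm, or of the absolute value of a quadratic form, is at most twice its maximum on such a net.
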